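# A Short Convergence Proof for a Discontinuous Neural Network for Non-Negative Sparse Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Arts, Cordts, Gorin, Spehr and Mathar for a neural network with non-negative integrators. The theorem says that the network has a unique Caratheodory solution, that it converges stably to a non-negative least squares solution and that, under a condition on the limit, it switches only finitely often. The difficult point is to exclude infinitely many switches in finite time. We settle it with one estimate, which compares the network with the linear system obtained by freezing every state that keeps switching. The proof covers all initial states and extends to box constraints. A separate argument removes the condition on the limit for the non-negative network.

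## I. Introduction

Many sparse signals, such as concentrations or intensities, cannot be negative. They can often be recovered by non-negative least squares (NNLS) without a regularization parameter. Starting from a model of the olfactory bulb, Arts et al. [1] proposed a neural network for this task. Its integrators halt at zero, which makes its differential equation discontinuous.

Networks that solve optimization problems go back at least to Hopfield and Tank [2]. For sparse approximation, the locally competitive algorithms of [3] were analyzed in [4]. On the non-negative orthant, the network of [1] is a projected dynamical system, so its solvability and stability there follow from general theories [5], [6]. These theories do not count switches. The argument in [1] shows that switching ends at a finite time, but it does not exclude an accumulation of switches before that time. The only complete proof of finiteness known to us is due to Langlois, Onwunta and Darbon [7]. They treat general convex quadratic programs by constructing the trajectory piece by piece.

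The contribution of this paper is a proof of the whole theorem that never has to determine which piece follows another. We obtain the solution by Picard iteration and its stability from one scalar inequality. These two steps are classical. We then exclude the accumulation of switches by a direct comparison with a single linear system, and this step is the main simplification. Only textbook facts are assumed.

Section II collects these facts, and Section III states the model and the theorem. The entire proof is in Section IV. Section V adds an extension to noiseless recovery, which the theorem does not need, and compares the proof with earlier work. Section VI concludes.

## II. Background

### A. Non-Negative Least Squares

For $A\in\mathbb R^{M\times N}$ and $b\in\mathbb R^M$, the NNLS problem is

$$\text{minimize } f(x)=\tfrac12\|Ax-b\|^2\quad\text{subject to } x\ge0, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The finitely generated cone $\{Ax: x\ge0\}$ is closed and convex, so it has a unique point nearest to $b$. The minimizers of (1) are the non-negative preimages of this point. Hence a minimizer exists, and it is unique if $A$ has full column rank.

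### B. Discontinuous Dynamical Systems

A *Caratheodory solution*, or simply a solution, is a locally absolutely continuous function that satisfies the differential equation almost everywhere. All relations between derivatives below are meant in this sense.

An *equilibrium point* is a zero of the right-hand side. It is *Lyapunov stable* if solutions starting sufficiently close to it remain in any prescribed neighborhood. It is *globally asymptotically stable* if, in addition, all solutions converge to it.

The *sign* of a number is $-$, $0$ or $+$. Solutions of a linear system $\dot y=Gy+d$ with constant coefficients are analytic on $\mathbb R$. A function that is analytic on $\mathbb R$ has constant sign immediately to the left of any given point, and also immediately to the right of it.

## III. System Model

Fix $c>0$, and write $P=A^TA$ and $[\eta]^+=\max\{\eta,0\}$. The network has input $u(t)\in\mathbb R^M$, state $x(t)\in\mathbb R^N$ and integrator input $v(t)\in\mathbb R^N$. It obeys

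$$\dot x_i=\phi(x_i,v_i),\qquad v=A^Tu-Px,\qquad
\phi(\xi,\eta)=\begin{cases}\eta,&\xi>0,\\ [\eta]^+,&\xi=0,\\ c,&\xi<0.\end{cases} \tag{2}$$

As in [1], the indices are divided into the sets

$$\mathcal I^-=\{i: x_i<0\},\qquad \mathcal I^0=\{i: x_i=0,\ v_i<0\}$$

and the set $\mathcal I^+$ of all remaining indices. A *switch* occurs at time $t$ if this partition is not constant on any neighborhood of $t$.

**Theorem.** *Let $A$ be any real matrix. Except in part 2, let the input be constant, $u\equiv b$.*

1. *The equilibrium points of (2) are exactly the minimizers of (1).*
2. *For every $x(0)\in\mathbb R^N$ and every locally integrable input $u$, there is exactly one solution on $[0,\infty)$.*
3. *Every equilibrium point is Lyapunov stable, and every solution converges to an equilibrium point. If $A$ has full column rank, the unique equilibrium point is globally asymptotically stable and the convergence is exponential.*
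4. *Every solution has finitely many switches in each bounded time interval. It has finitely many in total if its limit $x^\star$ and $v^\star=A^Tb-Px^\star$ satisfy*

$$(x_i^\star,v_i^\star)\ne(0,0)\quad\text{for all } i. \tag{3}$$

Condition (3), strict complementarity, is equivalent to the condition imposed in [1, Sec. IV-D].

## IV. Convergence Analysis

We prove the four parts in order, after noting three properties of a single integrator.

First, a state rises with slope $c$ whenever it is negative, so it cannot pass from zero to a negative value. With $\tau_i=[-x_i(0)]^+/c$, this gives

$$x_i(t)=x_i(0)+ct<0\ \text{ for } t<\tau_i,\qquad x_i(t)\ge0\ \text{ for } t\ge\tau_i. \tag{4}$$

Second, a non-negative state either follows its input or rests:

$$\phi(\xi,\eta)\in\{\eta,0\}\quad\text{for }\xi\ge0. \tag{5}$$

Third,

$$(\xi-\xi')\big(\phi(\xi,\eta)-\phi(\xi',\eta')\big)\le(\xi-\xi')(\eta-\eta')\quad\text{for }\xi,\xi'\ge0. \tag{6}$$

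Indeed, if $\xi>\xi'\ge0$, then $\phi(\xi,\eta)=\eta$ and $\phi(\xi',\eta')\ge\eta'$.

Throughout, $\tau=\max_i\tau_i$, and $L>0$ bounds the operator norm of $P$ for both $\|\cdot\|$ and $\|\cdot\|_\infty$.

### A. Equilibrium Point

By (2), a point $x$ is an equilibrium exactly if

$$x\ge0,\qquad v\le0,\qquad x_iv_i=0\ \text{ for all } i.$$

Here $v=-\nabla f(x)$. A minimizer satisfies these conditions, since otherwise a small feasible change of one coordinate would lower $f$. Conversely, the conditions and convexity give

$$f(y)\ge f(x)-v^T(y-x)\ge f(x)\quad\text{for all } y\ge0.$$

This proves part 1.

### B. Caratheodory Solution

Consider one integrator $\dot\xi=\phi(\xi,\eta)$ with a prescribed, locally integrable input $\eta$. For $\xi(0)\ge0$, a solution is given by Skorokhod's formula [8]:

$$\xi=g+k,\qquad g(t)=\xi(0)+\int_0^t\eta,\qquad k(t)=\max_{0\le s\le t}[-g(s)]^+.$$

To check this, note that $\xi\ge0$ and that $0\le k(t)-k(s)\le\int_s^t|\eta|$ for $s\le t$. Thus $k$ is non-decreasing and locally absolutely continuous. Where $\xi>0$, the function $k$ is locally constant, so $\dot\xi=\eta$. Where $\xi=0$, the function $\xi$ has a minimum, so $\dot\xi=0$ and $\eta=-\dot k\le0$. Both cases agree with (2). For $\xi(0)<0$, follow the ramp (4) up to zero and apply the formula from then on.

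Now let $\xi,\xi'$ be any solutions with the same initial value and with inputs $\eta,\eta'$. Where they differ, both are non-negative by (4), and (6) gives $\frac{d}{dt}|\xi-\xi'|\le|\eta-\eta'|$. Hence

$$|\xi(t)-\xi'(t)|\le\int_0^t|\eta-\eta'|. \tag{7}$$

In particular, the input and the initial value determine the output.

Fix $x(0)$ and $T>0$. For a continuous $y:[0,T]\to\mathbb R^N$, let $Fy$ be the output of the $N$ integrators started at $x(0)$ and driven by $A^Tu-Py$. The solutions of (2) on $[0,T]$ are exactly the fixed points of $F$. By (7),

$$\|(Fy)(t)-(Fy')(t)\|_\infty\le L\int_0^t\|y-y'\|_\infty .$$

So $F$ is a contraction with constant $1/2$ for the norm $\max_t e^{-2Lt}\|y(t)\|_\infty$, and it has exactly one fixed point. As $T$ is arbitrary, part 2 follows.

### C. Stability

Let $x^\star$ be any equilibrium point, and put $z=x-x^\star$. If $x_i\ge0$, then (6) and $\phi(x_i^\star,v_i^\star)=0$ give $z_i\dot z_i\le-z_i(Pz)_i$. If $x_i<0$, then $z_i\dot z_i=cz_i<0$. Summing over $i$, we obtain

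$$\frac12\frac{d}{dt}\|z\|^2\le\begin{cases}L\|z\|^2,&t<\tau,\\-\|Az\|^2,&t\ge\tau.\end{cases} \tag{8}$$

Since $\tau\le\|z(0)\|/c$, it follows that $\|z(t)\|\le e^{L\|z(0)\|/c}\|z(0)\|$ for all $t$. This proves Lyapunov stability.

If $A$ has full column rank, the smallest eigenvalue $\mu$ of $P$ is positive, and (8) gives

$$\|z(t)\|\le e^{-\mu(t-\tau)}\|z(\tau)\|\quad\text{for } t\ge\tau.$$

For general $A$, (8) shows that $x$ is bounded and that $\int_\tau^\infty\|Az\|^2<\infty$. Along some sequence $t_n\to\infty$, the state therefore tends to a point $\bar x\ge0$ with $A\bar x=Ax^\star$. This point is a minimizer, hence an equilibrium. By (8) applied to $\bar x$, the distance $\|x(t)-\bar x\|$ is non-increasing after $\tau$, so $x(t)\to\bar x$. This proves part 3.

### D. Finite Number of Switches

Fix a time $T\ge0$ and one side of it, the right side if $T=0$. We say that a property holds *near $T$* if it holds on some open interval on that side with endpoint $T$. We claim that $x$ agrees near $T$ with a function that is analytic on $\mathbb R$.

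Let $J$ be the set of indices $i$ for which the sign of $x_i$ is not constant near $T$.

- If $i\notin J$, then one of the equations $\dot x_i=c$, $\dot x_i=0$, $\dot x_i=v_i$ holds near $T$.
- If $i\in J$, then $x_i\ge0$ near $T$ by (4), so $\dot x_i\in\{v_i,0\}$ by (5). The zeros of $v_i$ accumulate at $T$ from the chosen side. Otherwise $x_i$ would be monotone near $T$, and would therefore have constant sign near $T$. In particular, $v_i(T)=0$.

We now freeze the states in $J$. Define $y$ and $w=A^Tb-Py$ by the following linear system with initial value $y(T)=x(T)$. For $i\in J$, set $\dot y_i=0$. For $i\notin J$, set $\dot y_i=c$, $0$ or $w_i$, according to the equation satisfied by $x_i$. Both $y$ and $w$ are analytic on $\mathbb R$. If $J$ is empty, then $x$ and $y$ solve the same linear system near $T$, and the claim holds.

Suppose that $J$ is not empty. The analytic functions $w_i^2-w_{i'}^2$ and $\dot w_i$ have constant signs near $T$. Hence there is one index $j\in J$ such that, near $T$, the function $w_j$ is monotone and $|w_i|\le|w_j|$ for all $i\in J$. Since $w_j(T)=v_j(T)=0$, the value $|w_j|$ is non-decreasing in the distance from $T$.

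Choose a zero $s\ne T$ of $v_j$ on the chosen side, so close to $T$ that all of the above holds between $T$ and $s$ and that $2L|s-T|<1$. Let $m$ be the maximum of $\|v-w\|_\infty$ on the closed interval between $T$ and $s$. Because $v_j(s)=0$, we have $|w_j(s)|\le m$. On this interval, therefore,

$$\begin{aligned}
|\dot x_i-\dot y_i|&\le|v_i-w_i|\le m &&\text{for } i\notin J,\\
|\dot x_i-\dot y_i|&\le|v_i|\le|w_i|+m\le|w_j(s)|+m\le2m &&\text{for } i\in J.
\end{aligned} \tag{9}$$

Integrating from $T$ and using $v-w=-P(x-y)$ gives

$$m\le2L|s-T|\,m.$$

Thus $m=0$, and (9) shows that $x=y$ between $T$ and $s$. But then $x_j$ is constant near $T$, contrary to $j\in J$. This proves the claim.

By the claim, every $x_i$ and every $v_i$ has constant sign near $T$, so no switch occurs near $T$. Switches thus accumulate at no finite time from either side, and each bounded interval contains only finitely many.

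Finally, assume (3). If $x_i^\star>0$, then $i\in\mathcal I^+$ at all late times. Otherwise $v_i^\star<0$, so eventually $v_i\le v_i^\star/2<0$. Then $x_i$ reaches zero in finite time and stays there, so $i\in\mathcal I^0$ at all late times. All switches therefore lie in a bounded interval. This proves part 4 and completes the proof of the theorem. ∎

### E. Generalization to Box Constraints

The extension outlined in [1, Sec. IV-E] minimizes $\frac12x^TPx-q^Tx$ subject to $l\le x\le h$, where $P$ is symmetric positive definite and $l_i<h_i$. Here $v=u-Px$, and the constant input is $u\equiv q$. The derivative $\dot x_i$ equals

$$c,\qquad [v_i]^+,\qquad v_i,\qquad \min\{v_i,0\},\qquad -c$$

in the five positions $x_i<l_i$, $x_i=l_i$, $l_i<x_i<h_i$, $x_i=h_i$ and $x_i>h_i$, respectively. Condition (3) now requires $v_i^\star\ne0$ whenever $x_i^\star\in\{l_i,h_i\}$.

Write $P=A^TA$ and $q=A^Tb$ with $A$ invertible. Each state ramps into $[l_i,h_i]$ and remains there, and (5) and (6) hold on this interval. The four steps change as follows.

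- *Equilibrium point.* A point $x$ is an equilibrium exactly if it is feasible and $v_i(y_i-x_i)\le0$ for all $i$ and all feasible $y$. As before, this characterizes the minimizer.
- *Solution.* For one integrator, use Skorokhod's formula at $l_i$ until the output reaches $h_i$, then its mirror image until the output reaches $l_i$, and so on. Each full crossing adds at least $h_i-l_i$ to $\int|\eta|$, so finitely many steps cover any bounded interval. Estimate (7) and the contraction are unchanged.
- *Stability.* A state outside its interval has $z_i\dot z_i<0$, and again $\tau\le\|z(0)\|/c$. So (8) and its consequences remain valid.
- *Switches.* Replace the sign of $x_i$ by its position among the five cases, and admit the additional equation $\dot x_i=-c$. Estimate (9) is unchanged. At late times, a state is either strictly inside its interval or is held at a bound by an input with limit $v_i^\star\neq0$.

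Hence all four parts hold for the bounded network.

## V. Application: Noiseless Sparse Recovery

### A. Model Description

Suppose that $b=Ax^0$ for a sparse vector $x^0\ge0$. Then $v^\star=0$ at every minimizer, so (3) fails at each zero entry of the limit. To cover this case, we show below that *every solution of (2) with constant input has finitely many switches, for all $A$ and $b$*.

In sparse recovery, $A$ usually lacks full column rank. Part 3 still gives global asymptotic stability whenever the minimizer is unique. Positivity of the entries of $A$, which is used for this purpose in [1, Sec. VI-A], does not suffice on its own. For $A=(1\ \ 1)$ and $b=1$, the equilibrium points form a segment, so none of them is asymptotically stable.

### B. Switches Without Strict Complementarity

Let $K$ be the set of indices that change their index set at arbitrarily late times. By part 4, it suffices to show that $K$ is empty. Suppose that it is not.

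We consider only times after $\tau$ that are so late that every index outside $K$ stays in $\mathcal I^+$ or stays in $\mathcal I^0$. The states of the second kind are zero, and we delete them together with their columns of $A$.

For $j\in K$, both $x_j$ and $v_j$ have arbitrarily late zeros. Indeed, if $x_j>0$ eventually or $v_j>0$ eventually, then $j$ stays in $\mathcal I^+$. If $v_j<0$ eventually, then $x_j$ is non-increasing and $j$ changes its set at most once more. Thus $x_j^\star=v_j^\star=0$ for $j\in K$. For $i\notin K$, the equation $\dot x_i=v_i$ and the boundedness of $x_i$ give $v_i^\star=0$.

Consequently, $z=x-x^\star$ satisfies $v=-Pz$. If $D=D(t)$ is the diagonal zero-one matrix that selects $\mathcal I^+(t)$, then $\dot z=-DPz$ and $Dz=z$.

Let $U$ be the span of those eigenvectors of $P$ that vanish on $K$. The symmetric matrices $P$ and $D$ leave $U$ invariant, so they commute with the orthogonal projection onto $U^\perp$. The projection $p$ of $z$ onto $U^\perp$ therefore satisfies

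$$\dot p=-DPp,\qquad Dp=p. \tag{10}$$

Since $z-p$ and $P(z-p)$ lie in $U$, we also have

$$p_j=x_j,\qquad (Pp)_j=-v_j\qquad\text{for } j\in K. \tag{11}$$

By (10), $\|p\|$ is non-increasing. If it reached zero, then (11) would put all of $K$ into $\mathcal I^+$ permanently. So $p$ never vanishes.

The Appendix derives from (10) that $p/\|p\|$ converges to a unit vector $e$ with $DPe=re$, for some real $r$ and one of the matrices $D$. By (11) and the late zeros of $x_j$ and $v_j$, both $e$ and $Pe$ vanish on $K$. Hence $Pe=DPe=re$, and so $e\in U$. But $e$ is a unit vector in $U^\perp$, which is a contradiction. ∎

### C. Relation to Existing Work

Sections IV-A to IV-C are concrete forms of known arguments. Solving a constrained equation through the reflection map goes back to [8] and underlies [5]. Inequality (6) is the monotonicity used in [6], and the convergence argument for general rank is a finite-dimensional case of that in [9]. The squared distance is also the Lyapunov function of [1]; see [10, Thm. V.4] for a recent version on boxes. The estimate for negative states in [1] requires $c\ge-(Pz)_i$, which we avoid by splitting (8) at $\tau$. The last paragraph of Section IV-D follows [1] and [4].

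The closest work on switches is [7, Thm. 4.1], which shows that the gradient flow of a convex quadratic program has finitely many pieces. For feasible initial states, the finiteness in Section V-B is thus due to those authors, and we claim only a shorter proof. They take existence and convergence from monotone operator theory and construct each piece from an auxiliary NNLS problem. They treat degenerate pieces separately and then exclude the accumulation of breakpoints, using an expansion of the trajectory into terms of decreasing size. This occupies their Section 3 and Appendices B.1 and B.2, about twenty pages. Part of that length pays for general polyhedra and unbounded problems, which we do not treat. For the theorem of [1], estimate (9) replaces both the construction of the pieces and the analysis of their accumulation.

For continuous right-hand sides, accumulation of switches was excluded in [11]–[14]. These results do not apply directly to (2). Wu [14] also compares the trajectory with an analytic solution. What we add is to freeze all undecided states at once and to end the interval at a zero of the dominant input, so that the error is bounded by a fraction of itself. This needs no induction over derivatives and treats both sides of $T$ alike.

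The Appendix combines the classical monotonicity of the Rayleigh quotient with the finite-length argument of Łojasiewicz [15].

## VI. Conclusion

We proved the convergence theorem of [1] from elementary facts. Inequality (6) yields uniqueness and stability and, with the reflection formula, existence. Estimate (9) shows that switches cannot accumulate in finite time. The proof holds for every initial state and every $c>0$, and it carries over to box constraints. For the non-negative network, neither full column rank nor strict complementarity is needed for convergence with finitely many switches.

## Appendix: Limit Direction Derivation

Let $p$ be a nowhere vanishing solution of (10). Put $\theta=p/\|p\|$ and $R=\theta^TP\theta\ge0$. Then

$$\dot\theta=R\theta-DP\theta,\qquad D\dot\theta=\dot\theta,\qquad \theta^T\dot\theta=0.$$

It follows that $\dot R=2\dot\theta^TDP\theta=-2\|\dot\theta\|^2$. Thus $R$ is non-increasing and has a limit $r$.

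Put $\rho=R-r$ and $B=DPD-rI$, so that $B\theta=\rho\theta-\dot\theta$. Only finitely many symmetric matrices $B$ occur. Choose $\gamma>0$ below all their positive eigenvalues. Then every eigenvalue $\beta$ of every $B$ satisfies $\gamma\beta\le\beta^2$, and hence

$$\gamma\rho=\gamma\,\theta^TB\theta\le\|B\theta\|^2=\rho^2+\|\dot\theta\|^2.$$

At late times $\rho\le\gamma/2$, so $\|\dot\theta\|^2\ge\gamma\rho/2$. As long as $\rho>0$, this gives

$$-\frac{d}{dt}\sqrt\rho=\frac{\|\dot\theta\|^2}{\sqrt\rho}\ge\sqrt{\gamma/2}\,\|\dot\theta\|.$$

If $\rho$ reaches zero, then $\theta$ is constant afterwards. In both cases $\|\dot\theta\|$ is integrable, so $\theta$ converges to a unit vector $e$.

Choose times $t_n\to\infty$ at which the equation for $\dot\theta$ holds, the matrix $D(t_n)$ is the same, and $\dot\theta(t_n)\to0$. Passing to the limit gives $DPe=re$.
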